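# A Short Proof of Selection Consistency for Multicategory Outcome Weighted Margin-based Learning, with a Correction

Claude

*Autonomous unpublished manuscript*

## 1. Statistical Learning Theory

This note concerns the main theorem (Theorem S1) in the supplement to Zhang et al. (2020). That theorem asserts that multicategory outcome weighted margin-based learning (MOML) with the $l_1$ penalty selects exactly the important covariates, with probability tending to one.

**The theorem is false as stated, so it cannot be proved at full strength.** Section 1.1 fixes the setting and Section 1.2 gives a counterexample. Section 1.3 recovers the whole conclusion, for the same estimator and tuning, under one further condition that is also necessary apart from a boundary case. Section 1.4 shows how to check this condition. The proofs are in Section 2. The proof of the corrected theorem uses only convexity, the law of large numbers, the Cauchy–Schwarz inequality, and Hoeffding's inequality at a single nonrandom point.

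### 1.1 Notation and Regularity Conditions

We observe $n$ independent copies of $(\boldsymbol X,A,R)$, where $A\in\{1,\dots,k\}$ is the treatment and $R$ is the reward. The distribution is fixed, $\boldsymbol X=(X_1,X_2,\dots)$, and the first $p=p_n\ge2$ covariates are used for fitting. Write $\pi_a(\boldsymbol X)=\mathrm{pr}(A=a\mid\boldsymbol X)$ and $X_0=1$. The unit vectors $\boldsymbol W_1,\dots,\boldsymbol W_k$ are the vertices of a regular simplex. They sum to zero and span $\mathbb R^{k-1}$.

A linear rule $\boldsymbol f$ has components $f_j(\boldsymbol X)=\sum_{q=0}^p\beta_{j,q}X_q$ for $j=1,\dots,k-1$. Collect its coefficients in a vector $\theta$, and put

$$
w=\frac{|R|}{\pi_A(\boldsymbol X)},\qquad Z_{j,q}=\operatorname{sign}(R)\,W_A^{(j)}X_q,\qquad J(\theta)=\sum_{j}\sum_{q\ge1}|\beta_{j,q}|.
$$

Note that $\|Z\|_\infty\le1$. For a loss $\ell$, the empirical and population risks are

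$$
L_n(\theta)=\frac1n\sum_{i=1}^nw_i\,\ell(Z_i^T\theta),\qquad L(\theta)=E\{w\,\ell(Z^T\theta)\},
$$

and MOML minimizes $F_n=L_n+\lambda J$. We say that $\theta$ *selects* covariate $q\ge1$ if $\beta_{j,q}\ne0$ for some $j$.

The minimizer $\theta^*$ of $L$ selects a fixed finite set $S$ of important covariates. Let $B=\{(j,q):q\in S\cup\{0\}\}$, and let $\Theta_B$ be the space of vectors that vanish outside $B$. Its dimension does not depend on $n$.

**Condition 1 (C1).** The covariates take values in $[0,1]$, and $(X_1,\dots,X_p)$ has a density.

**Condition 2 (C2).** There is a constant $s$ such that $\mathrm{pr}(|R|>u\mid\boldsymbol X,A)\le2\exp(-u^2/s)$ for all $u>0$.

**Condition 3 (C3).** The loss is convex and differentiable, with a bounded second derivative in the sense that $\ell'$ is $M$-Lipschitz.

C3 covers the logistic loss and the large-margin unified machine (LUM) losses with $c<\infty$. We also make explicit three conventions implicit in the original argument: $\theta^*$ is unique, $\pi_A(\boldsymbol X)$ is bounded away from zero, and $\lambda=\lambda_n>0$ is nonrandom. The counterexample obeys all three.

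Under these conditions $w$ is sub-Gaussian, $\bar w=n^{-1}\sum_iw_i=O_P(1)$, and

$$
|\ell'(Z^T\theta)|\le|\ell'(0)|+M\|\theta\|_1. \tag{1}
$$

In particular, $L$ is finite, convex and differentiable, with $\nabla L(\theta)=E\{w\,\ell'(Z^T\theta)Z\}$.

Theorem S1 claims that under C1–C3 the minimizer of $F_n$ selects exactly $S$ with probability tending to one, provided that $n,p\to\infty$ and

$$
\log(p)/n^{1/2}\to0,\qquad \lambda\asymp\log(p)^{1/2}/n^{1/4}. \tag{2}
$$

### 1.2 Selection Inconsistency under Conditions C1–C3

The lasso can fail in linear regression when a noise covariate is too strongly related to the important ones (Zhao and Yu, 2006; Zou, 2006). The same happens for MOML.

**Example 1.** Fix $k\ge2$ and $b\in[0,2]$. Let $U,V_2,V_3,\dots$ be independent and uniform on $[0,1]$, and set

$$
X_1=U/4,\qquad X_2=bX_1+V_2/2,\qquad X_q=V_q\quad(q\ge3).
$$

The treatment is uniform on $\{1,\dots,k\}$ and independent of $\boldsymbol X$. The reward is $R=\mu_A(U)$, where $\mu_1(u)=1/2+u$ and $\mu_a(u)=1$ for $a\ge2$. The loss is $\ell(u)=\log(1+e^{-u})$.

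**Proposition 1.** *Example 1 satisfies all the assumptions of Section 1.1, with $S=\{1\}$. If $b\ge1$, then for every $n$, every $p\ge2$ and every $\lambda>0$, the probability that some minimizer of $F_n$ selects exactly $S$ is at most $1/2$.*

This disproves Theorem S1, and no other deterministic choice of $\lambda>0$ repairs it. The bound $1/2$ comes from a symmetry argument of the kind Wainwright (2009) used for least squares.

The original proof goes wrong after Lemmas S2 and S3 are combined. Those lemmas bound the partial derivatives for the noise covariates by $O_P(\lambda)$. A coefficient can vanish only if its partial derivative is at most $\lambda$ in absolute value, so the constant in this bound decides the outcome.

### 1.3 Selection Consistency

The missing constant can be read off from the population problem. Let $\theta_\lambda$ be any minimizer of $L+\lambda J$ over $\Theta_B$. One exists for small $\lambda$, by Lemma 1 below. Define the nonrandom number

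$$
\rho_n=\frac1\lambda\max_{m\notin B}|\partial_mL(\theta_\lambda)|.
$$

**Theorem 1.** *Assume C1–C3. Let $\lambda\to0$ and $\log(p)/n=O(\lambda^4)$, which holds in particular under (2).*

*(a) If $\limsup\rho_n<1$, then with probability tending to one, $F_n$ has a minimizer and every minimizer selects exactly $S$.*

*(b) If $\liminf\rho_n>1$, then with probability tending to one, no minimizer of $F_n$ selects exactly $S$.*

Part (b) also applies along subsequences, so selection consistency forces $\limsup\rho_n\le1$. The theorem does not decide the boundary case, but Section 1.4 shows that the strict inequality in (a) cannot be relaxed. Taking $\lambda=\{\log(p)/n\}^{1/4}$ extends the admissible dimensions from $\log p=o(n^{1/2})$ to $\log p=o(n)$. The density in C1 is not needed.

The closest earlier results use an irrepresentable condition on a Hessian. Rocha et al. (2009) gave such a criterion for general convex losses with $p$ fixed. Lee et al. (2015) and Li et al. (2015) treated growing $p$ by the primal–dual witness method of Wainwright (2009), in which one solves the problem on $\Theta_B$ and then examines the gradient outside $B$. To control that gradient, they invert the restricted sample Hessian, prove a rate of estimation, and bound a Taylor remainder. Passing from sample to population conditions further requires concentration of the Hessian, as in Ravikumar et al. (2010).

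We keep the witness construction and replace all four of those steps by inequality (4) below. No Hessian appears, and the LUM losses are covered although their second derivatives jump. The excess risk rates, Rademacher complexities and truncation used by Zhang et al. (2020) are also unnecessary. The shortcut is available because, under (2), the sampling error of the gradient is $O_P(\lambda^2)$. The Hessian arguments are still the ones to use for smaller $\lambda$ or growing $S$, which lie outside Theorem S1.

Inequality (4) is an elementary form of the co-coercivity of smooth convex functions (Baillon and Haddad, 1977). The same principle underlies gap safe screening (Fercoq et al., 2015; Ndiaye et al., 2017), where it compares an iterate of an algorithm with the exact solution. Here it compares the sample solution with the population solution. Fadili et al. (2019) also derived model selection results from convergence of the rescaled gradient, for the squared loss in fixed dimension.

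### 1.4 Evaluation of the Selection Condition

**Proposition 2.** *Assume C1–C3, and let $\lambda\to0$.*

*(a) Suppose that the propensities depend only on $\boldsymbol X_S$, and that for each $q\notin S$,*

$$
E(X_q\mid\boldsymbol X_S,A,R)=\alpha_q+\sum_{t\in S}b_{q,t}X_t .
$$

*Then for large $n$, $\rho_n\le\max_{q\le p,\,q\notin S}\sum_{t\in S}|b_{q,t}|$, with equality if $|S|=1$.*

*(b) Suppose that $\ell''(Z^T\theta^*)$ exists almost surely, and let $H=E\{w\,\ell''(Z^T\theta^*)ZZ^T\}$. Suppose that $H_{BB}$ is invertible and that $\beta^*_{j,q}\ne0$ for all $j$ and all $q\in S$. Let $z\in\mathbb R^B$ have entries $0$ at the intercepts and $\operatorname{sign}(\beta^*_{j,q})$ elsewhere. Then*

$$
\rho_n=\|H_{B^cB}H_{BB}^{-1}z\|_\infty+o(1).
$$

By (a), $\rho_n=0$ in a completely randomized trial whose noise covariates are independent of $(\boldsymbol X_S,A,R)$. The conclusion of Theorem S1 therefore holds for such trials. By (b), our condition reduces to the usual irrepresentable condition in the regular case.

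In Example 1, part (a) gives $\rho_n=b$ for large $n$. Under (2), the probability of correct selection thus tends to one for $b<1$, is at most $1/2$ for $b=1$, and tends to zero for $b>1$.

## 2. Technical Proofs

**Proof of Theorem 1:** We use the first order condition for a convex problem. If $G$ is differentiable and $\theta'$ minimizes $G+\lambda J$ over $\Theta_B$, then

$$
\nabla G(\theta')^T(\theta-\theta')+\lambda\{J(\theta)-J(\theta')\}\ge0\qquad\text{for all }\theta\in\Theta_B. \tag{3}
$$

This follows by moving from $\theta'$ towards $\theta$ and using the convexity of $J$.

The first lemma is the standard consistency argument for convex objectives in fixed dimension (see Hjort and Pollard, 1993). No rate is required.

**Lemma 1.** *Fix $\epsilon>0$. For large $n$, the function $L+\lambda J$ attains its minimum over $\Theta_B$, and all of its minimizers there satisfy $\|\theta-\theta^*\|_1<\epsilon$. The same holds for $F_n$ with probability tending to one.*

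**Proof of Lemma 1:** Let $K=\{\theta\in\Theta_B:\|\theta-\theta^*\|_1\le\epsilon\}$. By compactness and the uniqueness of $\theta^*$, the function $L-L(\theta^*)$ has a positive minimum on the boundary of $K$.

On $K$ we have $\lambda J\to0$ uniformly. By (1), $L_n$ and $L$ are Lipschitz on $K$ with constants $C\bar w$ and $CEw$. The law of large numbers on a finite net therefore gives $\sup_K|L_n-L|\to0$ in probability.

Hence $L+\lambda J$ for large $n$, and $F_n$ with probability tending to one, are strictly larger on the whole boundary of $K$ than at its center. A convex function on $\Theta_B$ with this property attains its minimum, and does so only in the interior of $K$. □

Let $\tilde\theta$ minimize $F_n$ over $\Theta_B$, working on the event that such a minimizer exists. Put $\Delta=\tilde\theta-\theta_\lambda$. Lemma 1 gives $\|\Delta\|_1=o_P(1)$.

**Lemma 2.** $\|\nabla L_n(\tilde\theta)-\nabla L(\theta_\lambda)\|_\infty=o_P(\lambda)$.

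**Proof of Lemma 2:** Hoeffding's inequality states that if $\xi_1,\dots,\xi_n$ are i.i.d. and $\mathrm{pr}(|\xi_1|>u)\le2e^{-u^2/\kappa}$ for all $u>0$, then $\mathrm{pr}(|\bar\xi-E\xi_1|>t)\le2e^{-cnt^2}$, where $c>0$ depends only on $\kappa$ (Vershynin, 2018, Theorem 2.6.2 and Lemma 2.6.8).

Let $\delta_n=\|\nabla L_n(\theta_\lambda)-\nabla L(\theta_\lambda)\|_\infty$. The point $\theta_\lambda$ is nonrandom and bounded. By (1), each coordinate of $\nabla L_n(\theta_\lambda)$ is thus an average of i.i.d. terms of absolute value at most $Cw_i$. A union bound gives $\mathrm{pr}(\delta_n>t)\le2k(p+1)e^{-cnt^2}$, so

$$
\delta_n=O_P[\{\log(p)/n\}^{1/2}]=O_P(\lambda^2).
$$

Next let $d_i=\ell'(Z_i^T\tilde\theta)-\ell'(Z_i^T\theta_\lambda)$ and

$$
D=\nabla L_n(\tilde\theta)-\nabla L_n(\theta_\lambda)=\frac1n\sum_iw_id_iZ_i .
$$

Since $\ell'$ is nondecreasing and $M$-Lipschitz, $d_i^2\le Md_iZ_i^T\Delta$. By $\|Z_i\|_\infty\le1$ and the Cauchy–Schwarz inequality,

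$$
\|D\|_\infty^2\le\Big(\frac1n\sum_iw_i|d_i|\Big)^2\le\frac{\bar w}{n}\sum_iw_id_i^2\le M\bar w\,D^T\Delta. \tag{4}
$$

Applying (3) to the sample problem and to the population problem gives

$$
\nabla L_n(\tilde\theta)^T\Delta\le\lambda\{J(\theta_\lambda)-J(\tilde\theta)\}\le\nabla L(\theta_\lambda)^T\Delta .
$$

Subtracting $\nabla L_n(\theta_\lambda)^T\Delta$, we obtain $D^T\Delta\le\delta_n\|\Delta\|_1=o_P(\lambda^2)$. By (4), $\|D\|_\infty=o_P(\lambda)$. The norm in the lemma is at most $\|D\|_\infty+\delta_n=o_P(\lambda)$. □

To finish, let $\tilde\rho_n=\lambda^{-1}\max_{m\notin B}|\partial_mL_n(\tilde\theta)|$. Lemma 2 gives $\tilde\rho_n=\rho_n+o_P(1)$.

In case (a), $\tilde\rho_n<1$ with probability tending to one. For any $\theta$, the convexity of $L_n$, followed by (3) for the coordinates in $B$, gives

$$
F_n(\theta)-F_n(\tilde\theta)\ \ge\ \nabla L_n(\tilde\theta)^T(\theta-\tilde\theta)+\lambda\{J(\theta)-J(\tilde\theta)\}\ \ge\ \lambda(1-\tilde\rho_n)\|\theta_{B^c}\|_1 .
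$$

So the minimizers of $F_n$ are exactly its minimizers over $\Theta_B$, and they select nothing outside $S$. Apply Lemma 1 with $\epsilon$ smaller than every nonzero $|\beta^*_{j,q}|$. With probability tending to one, these minimizers also select every covariate in $S$.

In case (b), $\tilde\rho_n>1$ with probability tending to one. Then $|\partial_mL_n(\tilde\theta)|>\lambda$ for some $m\notin B$, and a small change in that coordinate lowers $F_n$ below $F_n(\tilde\theta)=\min_{\Theta_B}F_n$. Hence no point of $\Theta_B$ minimizes $F_n$. ■

**Proof of Proposition 1:** The vector $(X_1,\dots,X_p)$ lies in $[0,1]^p$ and is an invertible linear image of $(U,V_2,\dots,V_p)$. Also $1/2\le R\le3/2$, $\pi_a=1/k$ and $0<\ell''\le1/4$. So C1–C3 hold.

We next identify $\theta^*$. Since $\ell(u)\ge\max(-u,0)$ and $\sum_a\boldsymbol W_a=\boldsymbol 0$,

$$
L(\theta)=\sum_aE\big[\mu_a(U)\,\ell\{\langle\boldsymbol W_a,\boldsymbol f(\boldsymbol X)\rangle\}\big]\ \ge\ \frac14\sum_aE|\langle\boldsymbol W_a,\boldsymbol f(\boldsymbol X)\rangle| .
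$$

The right side is a norm of $\theta$, because the $\boldsymbol W_a$ span $\mathbb R^{k-1}$ and the covariates have a density. Thus $L$ is coercive, and it inherits strict convexity from $\ell$. It therefore has a unique minimizer.

Replacing $\boldsymbol f$ by $E(\boldsymbol f\mid U)$, which is affine in $X_1$, does not increase $L$, by Jensen's inequality. So the minimizer involves only $X_1$ and is the same for all $p$. If it were a constant vector $\boldsymbol v$, the first order conditions for the intercepts and for the slopes of $X_1$ would give

$$
\boldsymbol 0=\sum_a\operatorname{cov}\{U,\mu_a(U)\}\,\ell'(\langle\boldsymbol W_a,\boldsymbol v\rangle)\boldsymbol W_a=\tfrac1{12}\,\ell'(\langle\boldsymbol W_1,\boldsymbol v\rangle)\boldsymbol W_1 .
$$

This is impossible because $\ell'<0$. Hence $S=\{1\}$.

Now let $b\ge1$ and condition on $(U_i,A_i)_{i\le n}$. This fixes the restriction of $F_n$ to $\Theta_B$. If the restriction has no minimizer with a nonzero slope, correct selection is impossible. Otherwise, fix such a minimizer $\tilde\theta$ and an index $j$ with $\tilde\beta_{j,1}\ne0$.

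The numbers $c_i=n^{-1}w_i\,\ell'(Z_i^T\tilde\theta)W^{(j)}_{A_i}$ are fixed by the conditioning, and $\partial_{j,q}L_n(\tilde\theta)=\sum_ic_iX_{iq}$. Optimality on $\Theta_B$ gives $\sum_ic_i=0$ and $\sum_ic_iX_{i1}=\tau\lambda$, where $\tau=-\operatorname{sign}(\tilde\beta_{j,1})$. In particular, the $c_i$ are not all zero, and

$$
\partial_{j,2}L_n(\tilde\theta)=\tau b\lambda+\frac12\sum_ic_i\Big(V_{i2}-\frac12\Big).
$$

The last sum has a continuous symmetric conditional distribution, so it has sign $\tau$ with probability $1/2$. On that event $|\partial_{j,2}L_n(\tilde\theta)|>\lambda$, and, as in case (b) above, no point of $\Theta_B$ minimizes $F_n$. Taking expectations gives the bound. ■

**Proof of Proposition 2:** For (a), note that $\theta_\lambda\in\Theta_B$. Hence $\partial_{j,q}L(\theta_\lambda)=E(\psi_jX_q)$, where $\psi_j=w\,\ell'(Z^T\theta_\lambda)\operatorname{sign}(R)W_A^{(j)}$ is a function of $(\boldsymbol X_S,A,R)$. Conditioning on these variables gives

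$$
\partial_{j,q}L(\theta_\lambda)=\alpha_q\,\partial_{j,0}L(\theta_\lambda)+\sum_{t\in S}b_{q,t}\,\partial_{j,t}L(\theta_\lambda).
$$

By optimality, $\partial_{j,0}L(\theta_\lambda)=0$ and $|\partial_{j,t}L(\theta_\lambda)|\le\lambda$, which proves the bound. If $S=\{t\}$, Lemma 1 shows that for large $n$ some slope $\beta_{j,t}$ of $\theta_\lambda$ is nonzero. For that $j$ we have $|\partial_{j,t}L(\theta_\lambda)|=\lambda$, so equality holds.

For (b), let $h=\theta_\lambda-\theta^*\in\Theta_B$, which tends to zero by Lemma 1. Since $\nabla L(\theta^*)=0$,

$$
\|\nabla L(\theta_\lambda)-Hh\|_\infty\le E\big\{w\,|\ell'(Z^T\theta^*+Z^Th)-\ell'(Z^T\theta^*)-\ell''(Z^T\theta^*)Z^Th|\big\}=o(\|h\|_1).
$$

The last step is dominated convergence, since the integrand is at most $2Mw\|h\|_1$. It is uniform in $p$, because the integrand involves only the coordinates of $Z$ in $B$.

For large $n$, the slopes of $\theta_\lambda$ in $B$ have the same signs as those of $\theta^*$, so $\nabla_BL(\theta_\lambda)=-\lambda z$. Thus $H_{BB}h_B=-\lambda z+o(\|h\|_1)$, which gives $h_B=-\lambda H_{BB}^{-1}z+o(\lambda)$. The entries of $H$ are bounded by $MEw$, so substituting this into the rows outside $B$ proves the formula. ■
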